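# Geodesic Distances on Sets of Positive Reach: Sharp Minimax Rates by Local Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning methods begin by estimating shortest-path distances inside the support of the data. We study this task when the support has positive reach and balls of radius $r$ have probability at least of order $r^d$. For noiseless samples, the minimax relative error was known to lie between $n^{-1/(d-1/2)}$ and $n^{-1/d}$, up to logarithms. We show that its exact order is $(\log n/n)^{1/(d-1/2)}$, and that the Isomap graph attains it. If the support has $k\ge1$ flat directions at every point and the data are perturbed by at most $\sigma$, the exact order is $(\log n/n)^{2/(2d-k)}+\sigma$. This covers manifolds with boundary or corners. Shortest paths through local averages of the data attain all these rates without a bandwidth, whereas Isomap is no faster even on a sphere.

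## 1. Introduction

### 1.1. Aim and Background

Isomap [15] estimates intrinsic distances by shortest paths in a neighborhood graph. The best achievable accuracy is well understood when the data lie on a closed manifold [2, 3]. Supports often have boundaries, corners, or pieces of different dimensions, and the condition of positive reach allows all three. Under this condition, Taupin [14] proved an upper bound with exponent $1/d$ and a lower bound with exponent $1/(d-1/2)$, and left the gap open.

Two questions arise. What is the optimal rate on sets of positive reach? When does the neighborhood graph attain the optimal rate, and what should replace it when it does not? We prove the following.

(i) The optimal rate is $(\log n/n)^{1/(d-1/2)}$, including the logarithm. The exponent cannot be improved even for one fixed pair of distant points.

(ii) Isomap attains this rate, but it is no faster on a sphere. Adding local averages of the data as vertices gives the optimal rate on a scale of classes running from general sets of positive reach to closed manifolds.

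### 1.2. Framework

We observe
$$y_i=x_i+z_i,\qquad i=1,\dots,n,$$
where the $x_i$ are sampled from an unknown set $\mathcal M\subset\mathbb R^D$ and $|z_i|\le\sigma$. Given a known positive function $f$, let $\ell(\gamma)=\int_\gamma f\,ds$ be the cost of a curve, and let $\ell[w,w']$ be the cost of a straight segment. The target is
$$\delta_{\mathcal M}(x,x')=\inf\{\ell(\gamma):\gamma\text{ joins }x\text{ to }x'\text{ in }\mathcal M\}.$$
The choice $f\equiv1$ gives the geodesic distance. An estimator $\hat\delta$ returns a value for each pair of query points, and its loss is
$$\mathcal L(\hat\delta)=\sup_{x\ne x'\in\mathcal M}\frac{|\hat\delta(x,x')-\delta_{\mathcal M}(x,x')|}{\max\{\hat\delta(x,x'),\delta_{\mathcal M}(x,x')\}}\le1.$$
An infinite estimate has loss $1$.

The *Isomap distance* $\delta^{\rm Iso}_\rho(x,x')$ is the shortest-path distance in the graph with vertices $y_1,\dots,y_n,x,x'$. Two vertices are joined if $|w-w'|\le\rho$, and the edge has weight $\ell[w,w']$.

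Our estimator uses a larger graph. Fix an integer $q\ge1$. For each probability vector $\lambda$ with at most $q$ nonzero entries, all multiples of $1/n$, create a vertex $w$ with *bias bound* $b(w)$:
$$w=\sum_i\lambda_iy_i,\qquad b(w)=2\sum_i\lambda_i|y_i-w|^2+3\sigma. \tag{1.1}$$
Add the two query points, with $b=0$. Join $w$ and $w'$ if
$$\eta:=b(w)+b(w')+|w-w'|^2\le\tfrac12,$$
and give the edge the weight
$$W(w,w')=(1+5\eta)\,\ell[w,w']. \tag{1.2}$$
Let $\bar\delta_q(x,x')$ be the resulting shortest-path distance. The penalty $\eta$ discourages long edges and averages of distant points, so no bandwidth is needed. The graph has $n+2$ vertices when $q=1$, and polynomially many for each fixed $q$.

Theorems 1 and 2 answer the first question, and Theorem 3 completes the answer to the second.

### 1.3. Main Results

The *reach* of $\mathcal M$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. We choose the unit of length so that the geometric constants equal one.

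**Assumption 1.** The set $\mathcal M$ is compact and connected, and its reach is at least $1$. For an integer $k\ge0$ and each $x\in\mathcal M$, there is a $k$-dimensional subspace $T_x$ such that
$$\operatorname{dist}(x+v,\mathcal M)\le|v|^2\qquad\text{for all }v\in T_x. \tag{1.3}$$

Condition (1.3) is empty when $k=0$. After a dilation, a closed $C^2$ manifold of dimension $d$ satisfies it with $k=d$. A $C^2$ boundary gives $k=d-1$, and corners of codimension at most $j$ give $k=d-j$.

**Assumption 2.** The $x_i$ are independent with law $\mu$ on $\mathcal M$. For some $a>0$ and $d\ge\max\{k,1\}$,
$$\mu(B(x,r))\ge ar^d\qquad\text{for }x\in\mathcal M,\ 0<r\le1.$$
The perturbations are arbitrary subject to $|z_i|\le\sigma\le1$.

**Assumption 3.** The function $\log f$ is $1$-Lipschitz on $\mathbb R^D$.

Write
$$\bar k=\max\{k,1\},\qquad \varepsilon_{n,k}=\Big(\frac{\log n}{n}\Big)^{2/(2d-\bar k)}.$$

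**Theorem 1.** *Let Assumptions 1–3 hold and let $n\ge2$. Take any $q\ge1$ if $k\le1$, and any $q\ge k+1$ otherwise. Then $\bar\delta_q\ge\delta_{\mathcal M}$ for every realization of the data. With probability at least $1-n^{-2}$,*
$$\mathcal L(\bar\delta_q)\le C(\varepsilon_{n,k}+\sigma),$$
*where $C$ depends only on $a$ and $d$. A bound of the same form holds in expectation.*

**Remark 1.** The constant does not depend on $D$. The estimator uses $\sigma$ and the lower bound on the reach. It does not use $a$ or $d$, and it needs only an upper bound on $k$.

**Theorem 2.** *Let $d\ge2$ be an integer, $0\le k\le d$ and $f\equiv1$. Let $D\ge d$, with $D\ge d+1$ if $k=d$. There are $a_0,c>0$, depending only on $d$, such that the following hold for $a\le a_0$ and all large $n$.*

*(i) For every $\sigma\in[0,1]$ and every estimator, some model satisfying Assumptions 1 and 2 has*
$$\mathbb E\,\mathcal L(\hat\delta)\ge c(\varepsilon_{n,k}+\sigma).$$

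*(ii) Let $k\le1$ and $\sigma=0$. There are two points $x,x'$, independent of $n$, such that for every estimator some such model contains both points and has*
$$\mathbb E\,|\hat\delta(x,x')-\delta_{\mathcal M}(x,x')|\ge c\,(n\log n)^{-2/(2d-1)}.$$

**Remark 2.** The case $k=0$, $\sigma=0$ settles the problem left open in [14]. In this class the set itself cannot be located in Hausdorff distance faster than $n^{-1/d}$, as one sees by cutting a corner off a cube. Its metric can therefore be estimated at a faster rate than its position. A path must pass near each stretch of a geodesic, but it can choose where along the stretch to do so.

**Theorem 3.** *(i) Let Assumptions 1–3 hold and let $n\ge2$. There are $C_1,C$, depending only on $a$ and $d$, such that for $\rho=C_1(\varepsilon_{n,0}+\sigma)^{1/2}$, with probability at least $1-n^{-2}$,*
$$\mathcal L(\delta^{\rm Iso}_\rho)\le C(\varepsilon_{n,0}+\sigma).$$

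*(ii) Let $\mu$ be uniform on the unit sphere $\mathbb S^d$, with $d\ge2$, $f\equiv1$ and $\sigma=0$. There is $c=c(d)>0$ such that, with probability tending to one,*
$$\inf_{\rho>0}\mathcal L(\delta^{\rm Iso}_\rho)\ge c\,\varepsilon_{n,0}.$$

**Remark 3.** On the sphere, Isomap with the best radius thus has exponent exactly $2/(2d-1)$. Paths through local averages achieve $2/d$.

### 1.4. Related and Future Work

Graph approximations of geodesics were analyzed in [7, 5, 4]. The best earlier general bounds known to us are proportional to the covering radius of the sample [3, 4, 14], which is of order $(\log n/n)^{1/d}$. Thin regions along a path have also been used to bound hop distances in planar random geometric graphs [8].

On closed manifolds, faster rates follow by first reconstructing the manifold [2, 3]. In particular, the upper rate for $k=d$ is known. For $k=d-1$, our rate equals the Hausdorff rate for manifolds with boundary [1]. For $k=0$, a bound in terms of the Hausdorff error of a reconstruction cannot be sharp, by Remark 2.

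García Trillos, Sanz-Alonso and Yang [11] showed that local averages improve pairwise distances on a noisy closed manifold, because the displacements of nearby points almost cancel. That local convex hulls stay close to a set of positive reach is used in [6, 9]. Lemma 1 is a version of this fact and of the metric stability of neighborhoods used in [2]. Regularity of minimizing curves for nonconstant $f$ is due to [14], and we prove the form we need.

The exponent in Theorem 2(i) for $k=0$, and the idea of denting an edge, are also from [14]. We gain the logarithm by placing many perturbations, as Kim and Zhou [12] did for Hausdorff loss. Theorem 2(ii) is a reduction from support-size estimation [13, 16].

We do not determine the logarithmic factor for a single pair. It would also be useful to reduce the size of the graph when $k$ is large.

### 1.5. Outline

Section 2 proves Theorems 1 and 3(i). Section 3 proves Theorems 2 and 3(ii). The Appendix checks the regularity of the sets used in the lower bounds.

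## 2. Geodesic Approximation

We first show that no path in our graph is too short. We then construct a path that is not much too long. Assumptions 1–3 hold throughout this section.

### 2.1. Geometric Preliminaries

#### 2.1.1. The Projection

Let $\pi$ be the nearest-point projection onto $\mathcal M$. We use two results of Federer [10, Theorem 4.8(7) and (8)]. If $\operatorname{dist}(w,\mathcal M)<1$ and $x\in\mathcal M$, then
$$\langle w-\pi(w),x-\pi(w)\rangle\le\tfrac12|w-\pi(w)|\,|x-\pi(w)|^2. \tag{2.1}$$
Moreover, for $\eta<1$, the map $\pi$ is $(1-\eta)^{-1}$-Lipschitz on the set of points within distance $\eta$ of $\mathcal M$.

**Lemma 1.** *Every vertex satisfies $\operatorname{dist}(w,\mathcal M)\le b(w)$. Every edge satisfies*
$$\delta_{\mathcal M}(\pi(w),\pi(w'))\le W(w,w').$$

*Proof.* Let $\bar x=\sum\lambda_ix_i$ be any convex combination of points of $\mathcal M$, and put $V=\sum\lambda_i|x_i-\bar x|^2$. We claim that
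$$h:=\operatorname{dist}(\bar x,\mathcal M)\le V. \tag{2.2}$$
Since $h^2\le V$, we may assume $V<1$. Averaging (2.1) over the $x_i$ gives $h^2\le\frac12h(V+h^2)\le hV$, which proves (2.2).

For the vertex (1.1), we have $|w-\bar x|\le\sigma$ and
$$V\le\sum\lambda_i|x_i-w|^2\le2\sum\lambda_i|y_i-w|^2+2\sigma^2.$$
This proves the first assertion.

Now take an edge and put $t=|w-w'|$. Then $|\pi(w)-\pi(w')|\le2t$. By (2.2), the segment between these projections lies within $t^2$ of $\mathcal M$. Hence $[w,w']$ lies within $\eta$ of $\mathcal M$.

Projecting $[w,w']$ multiplies length by at most $(1-\eta)^{-1}$ and $f$ by at most $e^\eta$. Finally, $e^\eta/(1-\eta)\le1+5\eta$ on $[0,1/2]$, by convexity and the values at the endpoints. ∎

Summing along a path gives $\bar\delta_q\ge\delta_{\mathcal M}$. Applying the lemma to two query points gives
$$\delta_{\mathcal M}(x,x')\le(1+5|x-x'|^2)\,\ell[x,x']\qquad\text{if }|x-x'|^2\le\tfrac12. \tag{2.3}$$
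Since $\mathcal M$ is connected, $\delta_{\mathcal M}$ is finite. Minimizing curves exist by the Arzelà–Ascoli theorem.

#### 2.1.2. Short Minimizing Curves

Below, *length* always means Euclidean length, and curves have unit speed.

**Lemma 2.** *Let $\gamma$ be a minimizing curve of length $0<s\le1/2$ from $x$ to $x'$, and put $t=|x-x'|$. Then*
$$s-t\le72s^3,\qquad \ell[x,x']\le(1+16s^2)\,\ell(\gamma).$$
*The Hausdorff distance between $\gamma$ and $[x,x']$ is at most $48s^2$.*

*Proof.* Multiply $f$ by a constant so that $f(x)=1$. On the closed ball of radius $s$ about $x$, the function $f$ is $2$-Lipschitz and takes values in $[1/2,2]$.

Let $u=(x'-x)/t$. Since $\int_0^s|\gamma'-u|^2=2(s-t)$, the Cauchy–Schwarz inequality gives
$$|\gamma(\theta)-x-\theta u|\le H:=\sqrt{2s(s-t)}. \tag{2.4}$$
Let $\tilde\gamma$ be the orthogonal projection of $\gamma$ onto the line through $x$ and $x'$. Then $|\gamma-\tilde\gamma|\le H$ and $\ell[x,x']=\int_0^sf(\tilde\gamma)\langle\gamma',u\rangle$. Therefore
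$$\begin{aligned}
\ell(\gamma)-\ell[x,x']&=\int_0^sf(\gamma)\big(1-\langle\gamma',u\rangle\big)+\int_0^s\big(f(\gamma)-f(\tilde\gamma)\big)\langle\gamma',u\rangle\\
&\ge\frac{s-t}2-2sH\ \ge\ \frac{s-t}4-8s^3.
\end{aligned}$$
By (2.3), the left side is at most $10s^3$, so $s-t\le72s^3$. The same display and $\ell(\gamma)\ge s/2$ give the second inequality. Finally, (2.4) gives
$$|\gamma(\theta)-x-(\theta t/s)u|\le12s^2+72s^3\le48s^2.\qquad∎$$

### 2.2. Bounding the Cost of a Displaced Polygon

Call the vertices (1.1) *$(A,r)$-dense* if every minimizing curve of length $r$ passes within $Ar^2$ of a vertex $w$ with $b(w)\le Ar^2$.

Displacements of size $r^2$ can change an edge of length $r$ by a relative amount of order $r$. The next proposition shows that these first-order changes cancel along a minimizing curve.

**Proposition 1.** *For each $A\ge1$ there are $r_A,C_A>0$ with the following property. If $r\le r_A$ and the vertices are $(A,r)$-dense, then any $x,x'\in\mathcal M$ are joined by a path of total weight at most $(1+C_Ar^2)\,\delta_{\mathcal M}(x,x')$, all of whose edges have length at most $5r$.*

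*Proof.* Let $\gamma$ be a minimizing curve from $x$ to $x'$, of length $S$. If $S\le4r$, the single edge $[x,x']$ suffices by Lemma 2.

Otherwise, put $N=\lfloor(S+r)/(2r)\rfloor$. For $1\le j<N$, choose $s_j\in[(2j-1)r,2jr]$ and a vertex
$$w_j=\gamma(s_j)+h_j,\qquad |h_j|\le Ar^2,\quad b(w_j)\le Ar^2.$$
Set $s_0=0$, $s_N=S$ and $h_0=h_N=0$, so that $w_0=x$ and $w_N=x'$. All the gaps $s_{j+1}-s_j$ lie in $[r,4r]$.

Put $p_j=\gamma(s_j)$ and write $p_{j+1}-p_j=t_ju_j$, with $|u_j|=1$. Lemma 2 gives $r/2\le t_j\le4r$ for small $r$. Applied to the part of $\gamma$ between $p_{j-1}$ and $p_{j+1}$, it also gives
$$t_{j-1}t_j|u_j-u_{j-1}|^2=(t_{j-1}+t_j)^2-|p_{j+1}-p_{j-1}|^2\le Cr^4.$$
Thus $|u_j-u_{j-1}|\le Cr$.

Let $F_j$ be the mean of $f$ on $[p_j,p_{j+1}]$. Assumption 3 gives $|F_j-F_{j-1}|\le CrF_j$, and so
$$|F_{j-1}u_{j-1}-F_ju_j|\le CF_jt_j. \tag{2.5}$$
From $\sqrt{1+v}\le1+v/2$ we obtain
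$$|w_{j+1}-w_j|\le t_j+\langle u_j,h_{j+1}-h_j\rangle+\frac{|h_{j+1}-h_j|^2}{2t_j}.$$
Multiply by $F_j$ and sum by parts, using $h_0=h_N=0$. By (2.5),
$$\begin{aligned}
\sum_{j=0}^{N-1}F_j|w_{j+1}-w_j|&\le\sum_{j=0}^{N-1}F_j\Big(t_j+\frac{2A^2r^4}{t_j}\Big)+\sum_{j=1}^{N-1}\langle F_{j-1}u_{j-1}-F_ju_j,h_j\rangle\\
&\le(1+C_Ar^2)\sum_{j=0}^{N-1}F_jt_j.
\end{aligned}$$
By Lemma 2, the last sum is at most $(1+Cr^2)\ell(\gamma)$.

The mean of $f$ on $[w_j,w_{j+1}]$ is at most $e^{Ar^2}F_j$. For small $r$, each of these segments has length at most $5r$ and penalty $\eta\le(2A+25)r^2\le1/2$. They are therefore edges of the graph, and (1.2) gives the result. ∎

### 2.3. Bounding Gaps in the Sample

**Proposition 2.** *Let $q$ be as in Theorem 1. There are $A,C_0,r_0>0$, depending only on $a$ and $d$, with the following property. If*
$$\sqrt\sigma\le r\le r_0\qquad\text{and}\qquad nr^{2d-\bar k}\ge C_0\log n,$$
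*then the vertices are $(A,r)$-dense with probability at least $1-n^{-2}$.*

*Proof.* The hypotheses imply $r\ge1/n$. Let $\mathcal N$ be a maximal $r^2$-separated subset of $\mathcal M$. By Assumption 2,
$$|\mathcal N|\le2^da^{-1}r^{-2d}\le Cn^{2d}.$$
In each case below we specify at most $Cn^{4d}$ deterministic sets, each of mass at least $cr^{2d-\bar k}$. The probability that one of them contains no $x_i$ is at most $Cn^{4d}\exp(-cnr^{2d-\bar k})$. This is at most $n^{-2}$ when $C_0$ is large. It then suffices to prove density when all the sets are occupied.

*Case $k\le1$.* Assign to each endpoint of a minimizing curve of length $r$ a point of $\mathcal N$ within distance $r^2$. This divides these curves into at most $|\mathcal N|^2$ classes. By Lemma 2, two curves in the same class are within Hausdorff distance $98r^2$.

Choose one curve in each class and take its $r^2$-neighborhood. The endpoints of the curve are at least $r/2$ apart. It therefore contains at least $1/(4r)$ points at distances $0,2r^2,4r^2,\dots$ from its start. The open balls of radius $r^2$ about these points are disjoint, so the neighborhood has mass at least $ar^{2d-1}/4$.

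If the neighborhood contains $x_i$, then $y_i$ is within $100r^2$ of every curve in the class. Also $b(y_i)=3\sigma\le3r^2$.

*Case $k\ge2$.* Fix $p\in\mathcal N$ and orthonormal coordinates on $T_p$. For $\xi\in\{-1,1\}^k$, let
$$Q_\xi=\{v\in T_p:0\le\xi_jv_j\le r\text{ for all }j\}.$$
This box contains at least $((2k+2)r)^{-k}$ grid points with spacing $(2k+2)r^2$. By (1.3), for each grid point $v$ there is a point of $\mathcal M$ within $kr^2$ of $p+v$. The open balls of radius $r^2$ about these points are disjoint. Hence the $(k+1)r^2$-neighborhood of $p+Q_\xi$ has mass at least $cr^{2d-k}$.

If all these neighborhoods are occupied, there are observations $y_\xi$ and vectors $v_\xi\in Q_\xi$ with
$$|y_\xi-p-v_\xi|\le(k+2)r^2.$$
No linear functional is strictly positive on all the $v_\xi$, because there is one in each closed orthant. Thus $0$ lies in their convex hull. By Carathéodory's theorem, it is a convex combination of at most $k+1$ of them.

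The same combination of the $y_\xi$ is within $(k+2)r^2$ of $p$. All the $y_\xi$ are within $Cr$ of $p$, so rounding the weights to multiples of $1/n$ moves the average by at most $Cr/n\le Cr^2$. The resulting vertex has $b\le Cr^2$. Every curve in $\mathcal M$ passes within $r^2$ of some $p\in\mathcal N$, which completes the proof. ∎

*Proof of Theorems 1 and 3(i).* Put $r=C_2(\varepsilon_{n,k}+\sigma)^{1/2}$, with $C_2\ge1$ large enough that $nr^{2d-\bar k}\ge C_0\log n$. Since the loss is at most $1$, we may assume that $r$ is below a small constant depending on $a$ and $d$.

Lemma 1 and Propositions 1 and 2 give
$$\delta_{\mathcal M}\le\bar\delta_q\le(1+Cr^2)\,\delta_{\mathcal M}$$
with probability at least $1-n^{-2}$. The bound in expectation follows from $n^{-2}\le C\varepsilon_{n,k}$.

For Isomap, take $k=0$, $q=1$ and $\rho=5r$. The path of Proposition 1 lies in the Isomap graph, where its weight is smaller. Conversely, Lemma 1 gives $\delta_{\mathcal M}\le(1+5\rho^2+30\sigma)\,\delta^{\rm Iso}_\rho$. ∎

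## 3. From Local Dents to Lower Bounds

In this section $f\equiv1$, and constants depend only on $d$. The class with $k=1$ is contained in the class with $k=0$, so we assume $k\ge1$. We will use the following occupancy bound twice.

**Lemma 3.** *Suppose that $K$ disjoint sets each have probability $p\le1/2$, and that $np\le\frac14\log K$. A sample of size $n$ misses at least one of them with probability at least $1-K^{-1/2}$.*

*Proof.* The number of empty sets has mean $K(1-p)^n\ge Ke^{-2np}\ge\sqrt K$. Its variance is at most its mean, because $1-2p\le(1-p)^2$. Apply Chebyshev's inequality. ∎

### 3.1. A Family of Dented Sets

Let $r$ be small and put $K=\lfloor1/(2r)\rfloor$. Let $u(\theta)$ be a unit-speed great circle of $\mathbb S^k$, and set $u_i=u((2i-1)r)$ for $1\le i\le K$. Fix a nonzero smooth function $\psi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. For $\omega\in\{0,1\}^K$, define
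$$g_i(u)=c_0r^2\psi\big(\angle(u,u_i)/r\big),\qquad g_\omega=\sum_i\omega_ig_i.$$
The $g_i$ have disjoint supports. Choose $c_0\le1/4$, independently of $r$, so that the first two derivatives of $g_\omega$ along unit-speed great circles are bounded by $1$.

If $k<d$, we use coordinates $(u,t,v)\in\mathbb S^k\times\mathbb R\times\mathbb R^{d-k-1}$ and set
$$\mathcal M_\omega=\big\{((2+t)u,v):\ g_\omega(u)\le t\le1,\ |v|\le t\big\}\subset\mathbb R^d.$$
If $k=d$, we omit $v$ and set
$$\mathcal M_\omega=\big\{(2+t)u:\ t=g_\omega(u)\big\}\subset\mathbb R^{d+1}.$$

Let $\mu_0$ be the law on $\mathcal M_0$ under which $u$ is uniform and, if $k<d$, the pair $(t,v)$ is independent of $u$ and uniform on $\{|v|\le t\le1\}$. The dents
$$A_i=\mathcal M_0\cap\{t<g_i(u)\}$$
are disjoint and have the same probability
$$p\le Cr^k(r^2)^{d-k}=Cr^{2d-k}. \tag{3.1}$$

To define $\mu_\omega$, draw a point from $\mu_0$ and leave it unchanged unless it lies in a dent $A_i$ with $\omega_i=1$. In that case, keep its coordinate $u$ and proceed as follows.

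- If $k<d$, redraw $(t,v)$ uniformly from $\{|v|\le t,\ r^2\le t\le2r^2\}$.
- If $k=d$, set $t=g_i(u)$.

The resulting point lies in $\mathcal M_\omega$ and has moved by at most $Cr^2$.

**Lemma 4.** *After a dilation by a factor depending only on $d$, every pair $(\mathcal M_\omega,\mu_\omega)$ satisfies Assumptions 1 and 2 with some $a_0(d)>0$. If $k<d$, the same holds for every probability measure on $\mathcal M_\omega$ that dominates $\frac12\mu_0|_{\mathcal M_\omega}$.*

The proof is in the Appendix. The dilation affects only constants, so we suppress it.

### 3.2. Bounding the Uniform Loss

*Proof of Theorem 2(i).* The points $p_i=(2u_i,0)$ and $p_i'=(2u(2ir),0)$ belong to every $\mathcal M_\omega$. If $\omega_i=0$, they are joined by an arc of length $2r$.

Any curve in $\mathcal M_\omega$ has length at least $\int(2+g_\omega(u))\,|du|$. Along a curve from $p_i$ to $p_i'$, the angle $\angle(u,u_i)$ runs from $0$ to $r$. Consequently,
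$$\delta_{\mathcal M_\omega}(p_i,p_i')\ \begin{cases}\le2r,&\omega_i=0,\\ \ge2r+c_1r^3,&\omega_i=1,\end{cases}\qquad c_1=c_0\int\psi. \tag{3.2}$$
Any estimate has relative error at least $cr^2$ in one of these two cases.

Draw $\omega$ uniformly, and generate the sample from an independent $\mu_0$-sample by the procedure above.

First take $z_i=0$ and $r=c_2(\log n/n)^{1/(2d-k)}$. For large $n$, we have $\log K\ge(\log n)/(2d)$. If $c_2$ is small, (3.1) and Lemma 3 show that, with probability at least $1/2$, the $\mu_0$-sample misses some dent. Let $A_I$ be the first such dent. Flipping $\omega_I$ leaves the data unchanged. By (3.2), the average risk is at least $cr^2$, which is of order $\varepsilon_{n,k}$.

Next, for $\sigma>0$, take $r=c_2\sqrt\sigma$. For small $c_2$, each sample point moves by at most $\sigma$. Choose $z_i$ to undo this move. The data are then independent of $\omega$, and (3.2) gives average risk at least $c\sigma$.

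The larger of the two bounds is at least half their sum. ∎

**Remark 4.** If $k<d$, the term $\sigma$ remains necessary when the noise is centered. Within $\{g_\omega(u)>0\}$, mark each $\mu_0$-point with $t<g_\omega(u)$, and mark with probability $1/2$ each point with $g_\omega(u)\le t\le r^2$. Move the marked points to their conditional mean given $u$. This mean has $t\ge r^2/4\ge g_\omega(u)$, so Lemma 4 applies. The perturbation that undoes the move satisfies $\mathbb E[z_i\mid x_i]=0$.

### 3.3. Bounding the Error for a Single Pair

We use a result of Valiant and Valiant [16], in the form given by Wu and Yang [13].

*There is $c_*>0$ such that, for large $K$, no estimator using at most $c_*K/\log K$ independent draws can estimate the support size with error less than $K/4$, with probability at least $0.9$, for every distribution whose nonzero masses are at least $1/K$.*

The statement remains true for distributions on $\{1,\dots,K\}$, since observed symbols can be relabeled by a uniformly random injection into this set.

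*Proof of Theorem 2(ii).* Take $k=1$, $x=(2u(0),0)$ and $x'=(2u(1),0)$. Consider the planar region with radial function $R=2+g_\omega$. It is convex, because $R^2+2(R')^2-RR''>0$.

Given a curve in $\mathcal M_\omega$, drop the coordinate $v$ and project onto this region. The result lies on the boundary of the region and is no longer than the original curve. That boundary is contained in $\mathcal M_\omega$, so the shorter boundary arc from $x$ to $x'$ is minimizing. The dents are congruent, and hence, for small $r$,
$$\delta_{\mathcal M_\omega}(x,x')=2+\beta\sum_i\omega_i,\qquad c_1r^3\le\beta\le Cr^3, \tag{3.3}$$
where $\beta$ does not depend on $\omega$.

Let $P$ be a distribution on $\{1,\dots,K\}$ whose nonzero masses are at least $1/K$. Set $\omega_i=1$ exactly when $P_i=0$, and define
$$\nu_P=\mu_0|_{\mathcal M_0\setminus\bigcup_iA_i}+\sum_iKP_i\,\mu_0|_{A_i}.$$
This is a probability measure on $\mathcal M_\omega$ that dominates $\mu_0|_{\mathcal M_\omega}$, so Lemma 4 applies.

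A sample of size $n$ from $\nu_P$ can be simulated with a $\mathrm{Binomial}(n,Kp)$ number of draws from $P$, each of which selects a dent. By Markov's inequality, this number is at most $20nKp$ with probability at least $0.95$. Take $r=c_2(n\log n)^{-1/(2d-1)}$. For small $c_2$ and large $n$, (3.1) gives $20nKp\le c_*K/\log K$.

Suppose that an estimator of (3.3) had error less than $\beta K/4$ with probability at least $0.95$ for every $P$. It would give the support size $K-\sum_i\omega_i$ with error less than $K/4$ and probability at least $0.9$, contradicting the quoted result. For some $P$, its expected error is therefore at least $\beta K/80\ge cr^2$. ∎

### 3.4. Bounding the Accuracy of Isomap

*Proof of Theorem 3(ii).* Write $\delta$ for spherical distance, and put $r=c_2(\log n/n)^{1/(2d-1)}$. Place $\lfloor1/r\rfloor$ equally spaced arcs of length $r$ on a great circle. Their $r^2$-neighborhoods are disjoint and congruent, with mass at most $Cr^{2d-1}$. For small $c_2$, Lemma 3 shows that one of them is empty with probability tending to one. Let $x,x'$ be the endpoints of its arc, and fix a small constant $\kappa>0$.

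If $\rho\ge\kappa r$, take two query points at Euclidean distance $\kappa r$. Isomap returns their chord length, which has relative error at least $c\kappa^2r^2$.

Now let $\rho<\kappa r$. If no graph path joins $x$ to $x'$, the loss is $1$. Otherwise, every such path visits a sample point $y$ with $s:=\delta(x,y)\in[r/3,2r/3]$.

Let $\theta$ be the angle at $x$ between the geodesics to $y$ and to $x'$. The point $y$ is within $s\theta$ of the arc but outside its $r^2$-neighborhood, so $\theta\ge r$. The spherical law of cosines gives
$$\cos(r-s)-\cos\delta(y,x')=\sin s\,\sin r\,(1-\cos\theta)\ge cr^4.$$
Since cosine is decreasing on $[0,\pi]$ and $2r$-Lipschitz on $[0,2r]$, we obtain $\delta(x,y)+\delta(y,x')\ge r+cr^3$. Applying (2.3) to each edge yields
$$\delta^{\rm Iso}_\rho(x,x')\ge\frac{r+cr^3}{1+5\kappa^2r^2}\ge r\Big(1+\frac c2r^2\Big)$$
when $\kappa$ is small enough. Both cases give a loss of order at least $r^2$. ∎

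## Appendix A. Regularity of the Dented Sets

We prove Lemma 4. Write $g=g_\omega$. The set $\mathcal M_\omega$ is compact. It is connected because its fibers over $\mathbb S^k$ are convex and each meets the connected section $\{t=g(u),\,v=0\}$.

### A.1. Estimating the Reach

Let $x,x'\in\mathcal M_\omega$ have coordinates $(u,t,v)$ and $(u',t',v')$. Both $|t-t'|$ and $\angle(u,u')$ are at most $|x-x'|$. Let $\bar u$ be the midpoint of a shortest arc from $u$ to $u'$, and let $\bar t,\bar v$ be the arithmetic means. Taylor's formula gives
$$\Big|((2+\bar t)\bar u,\bar v)-\frac{x+x'}2\Big|+\Big|g(\bar u)-\frac{g(u)+g(u')}2\Big|\le C|x-x'|^2.$$
Replace $\bar t$ by $\max\{\bar t,g(\bar u)\}$ if $k<d$, and by $g(\bar u)$ if $k=d$. This gives a point of $\mathcal M_\omega$ within $C|x-x'|^2$ of the midpoint of $x$ and $x'$.

Suppose that some point has two distinct nearest points $x,x'$, at distance $h$. Its distance to their midpoint is $(h^2-|x-x'|^2/4)^{1/2}$, so
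$$h\le h-\frac{|x-x'|^2}{8h}+C|x-x'|^2.$$
Thus the reach is at least $1/(8C)$.

### A.2. Finding Flat Directions

Let $x\in\mathcal M_\omega$ have coordinates $(u,t,v)$. Write $t=(1-\theta)g(u)+\theta$ and $v=t\xi$, with $\theta\in[0,1]$ and $|\xi|\le1$. When $k=d$, take $\theta=0$. Define
$$t(u')=(1-\theta)g(u')+\theta,\qquad \Psi(u')=\big((2+t(u'))u',\ t(u')\xi\big).$$
The map $\Psi$ sends $\mathbb S^k$ into $\mathcal M_\omega$, and $\Psi(u)=x$. Its differential does not shorten any tangent vector, and its second derivatives along unit-speed great circles are bounded by $C$.

Let $T_x$ be the image of the differential at $u$. Taylor's formula gives $\operatorname{dist}(x+\zeta,\mathcal M_\omega)\le C|\zeta|^2$ for all $\zeta\in T_x$.

### A.3. Estimating the Mass of Balls

Let $0<\rho\le1$. If $k=d$, then $\mu_\omega$ is the image of the uniform law on $\mathbb S^d$ under a $C$-Lipschitz map onto $\mathcal M_\omega$. Balls of radius $\rho$ centered on $\mathcal M_\omega$ therefore have mass at least $c\rho^d$.

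If $k<d$, fix a point $x$ with coordinates $(u,t,v)$. Consider all $(u',t',v')$ such that
$$\angle(u,u')\le\frac\rho{32},\qquad\Big|(t',v')-\Big(1-\frac\rho4\Big)(t,v)-\frac\rho4\Big(\frac12,0\Big)\Big|\le\frac\rho{32}.$$
Since $g\le1/4$ and $g$ is $1$-Lipschitz, these points satisfy $g(u')\le t'\le1$ and $|v'|\le t'$. They lie in $\mathcal M_\omega\cap B(x,\rho)$ and have $\mu_0$-mass at least $c\rho^d$. The mass bound follows for every measure dominating $\frac12\mu_0|_{\mathcal M_\omega}$, including $\mu_\omega$.

Finally, a dilation by $R$ multiplies the reach by $R$, divides the constant in A.2 by $R$, and divides the mass constant by $R^d$. A sufficiently large $R=R(d)$ proves the lemma. ∎
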